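\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lv}{\mathcal{L}_{\mathrm{var}}}

\title{A Short Proof of the Variational Principle for\\ Learning from Positive and Unlabeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary classifier can be trained on positive and unlabeled (PU) data without knowing the class prior. This rests on the variational principle of Chen, Liu, Wang, Zhao and Wu, which equates the excess loss of a classifier with a Kullback-Leibler divergence. In this paper, we prove the principle at full strength by integrating the logarithm of one product formula and then substituting the constant classifier. The proof has no entropy term, no integrability estimate for the Bayesian classifier, and no separate case for classifiers that vanish or have infinite loss. The underlying algebra is classical and the earlier proofs are already short, so the gain is modest: it consists in removing these side steps.
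\end{abstract}

\section{Introduction}

When only one class can be confirmed, as with proteins recorded in a specialized database \cite{elkan}, the training data consist of positive examples and unlabeled ones. The risk estimators of \cite{duplessis,kiryo} solve this \emph{positive-unlabeled} (PU) learning problem if the class prior is supplied. Chen et al.~\cite{chen} avoid the prior by minimizing a variational loss, in a method called VPU. Their main theorem \cite[Theorem 3]{chen} says that the excess loss of a classifier $\Phi$ over the Bayesian classifier $\Phi^*$ is the Kullback-Leibler (KL) divergence between the true positive density and the one induced by $\Phi$.

\paragraph{Problems of the existing proofs}
The theorem allows arbitrary data densities, classifiers with zeros, and infinite loss. The usual short derivations subtract expectations, and so must first know that these are finite. The proof in \cite{chen} cancels two copies of the expected log-density of the features, which can be infinite even when every term of the theorem is finite (see Section \ref{app:example} in Suppl.~Material). The arguments in \cite{mine,dymetman} avoid that term, but are stated for positive weights with integrable logarithms.

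\paragraph{Contributions}
We ask whether \emph{the whole theorem can be proved without checking any finiteness in advance}. It can, if the identity is first proved as a sum, because expectations that cannot be $-\infty$ may always be added. The one finiteness statement that is needed then follows from the identity itself at $\Phi\equiv1$. Table \ref{tab:comparison} lists the steps this saves. We claim no new information-theoretic idea. In particular, when $\Phi$ and $\Phi^*$ are bounded away from zero, our computation is a rearrangement of the one in \cite{dymetman} and does not improve on it.

\begin{table}[ht]
\caption{\label{tab:comparison}A comparison of routes to Theorem \ref{thm:main}, in the notation of Section \ref{sec:setting}.}
\centering\small
\begin{tabular}{p{0.35\textwidth}p{0.55\textwidth}}
\toprule
Basic computation & Further steps to reach the full theorem\\
\midrule
Expand both log-densities \cite{chen} & Eliminate $\E_{f_P}[\log f]$; show that $\log\Phi^*$ is integrable.\\
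\midrule
Compute the Donsker-Varadhan gap \cite{mine} & Identify the loss of $\Phi^*$ with $-\KL(f_P\|f)$; show that it is finite; extend to zeros and infinite loss.\\
\midrule
Average a log-ratio in an exponential family \cite{dymetman} & Show that $\log\Phi^*$ is integrable; extend to zeros and infinite loss.\\
\midrule
Average the logarithm of (\ref{eq:product}) & Put $\Phi\equiv1$.\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem setting and notations\label{sec:setting}}

Let $x\in\mathbb{R}^d$ have density $f$, and let $y\in\{-1,+1\}$ be its label. Write $\Phi^*(x)=\mathbb{P}(y=+1|x)$ for the Bayesian classifier, $\pi_P=\E_f[\Phi^*]>0$ for the class prior, and $f_P$ for the density of $x$ given $y=+1$. A \emph{classifier} is a measurable $\Phi:\mathbb{R}^d\to[0,1]$ with $\E_f[\Phi]>0$. The assumptions of \cite{chen} are as follows.

\begin{assumption}\label{as:scar}
The labeled and unlabeled sets are independent i.i.d.\ samples from $f_P$ and $f$, respectively.
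\end{assumption}

\begin{assumption}\label{as:anchor}
$\Phi^*=1$ on some set of positive $f_P$-probability.
\end{assumption}

The first only tells us which expectations can be estimated from data. The second is not needed until Section \ref{sec:analysis}.

As usual, $a/0=+\infty$ for $a>0$, $\log0=-\infty$ and $\log(+\infty)=+\infty$. Expectation is defined and additive on random variables with integrable negative part, and takes values in $(-\infty,+\infty]$. This is the sense in which $\KL(p\|q)=\E_p[\log(p/q)]$ is defined for any two densities: the negative part of $\log(p/q)$ is at most $q/p$, and $\E_p[q/p]\le1$.

\section{Variational PU learning}

\subsection{Variational principle}

Following \cite{chen}, associate with each classifier a density and a loss,
\begin{equation}\label{eq:def}
f_\Phi=\frac{\Phi f}{\E_f[\Phi]},\qquad
\Lv(\Phi)=\log\E_f[\Phi]-\E_{f_P}[\log\Phi]
=\E_{f_P}\left[\log\frac{\E_f[\Phi]}{\Phi}\right].
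\end{equation}
The Bayes rule reads $f_P=f_{\Phi^*}$. Hence, wherever $f_P>0$,
\begin{equation}\label{eq:product}
\frac{\E_f[\Phi]}{\Phi}=\frac{f_P}{f_\Phi}\cdot\frac{\E_f[\Phi^*]}{\Phi^*},
\end{equation}
since both sides equal $f/f_\Phi\in(0,+\infty]$. The three ratios in (\ref{eq:product}) give the three terms of the main theorem.\footnote{Proofs are collected in Section \ref{app:analysis} of Suppl.~Material.}

\begin{thm}[Chen et al.~\cite{chen}]\label{thm:main}
Under Assumption \ref{as:scar}, $\Lv(\Phi^*)$ is finite, and every classifier $\Phi$ satisfies
\begin{equation}\label{eq:main}
\KL(f_P\|f_\Phi)=\Lv(\Phi)-\Lv(\Phi^*),
\end{equation}
where the common value may be $+\infty$.
\end{thm}

\begin{rem}
Zeros and infinite values occur in ordinary situations. If both classes are present and do not overlap, $\Phi^*$ vanishes on the negative class. A hard classifier that rejects a positive fraction of the positive class has infinite loss.
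\end{rem}

\begin{rem}\label{rem:general}
The proof uses only that $\Phi^*$ is a classifier with $f_P=f_{\Phi^*}$. It therefore applies with $(\Phi^*,f_P)$ replaced by $(\Psi,f_\Psi)$ for any classifier $\Psi$.
\end{rem}

\subsection{Comparison with related work}

Chen et al.\ themselves connect Theorem \ref{thm:main} with the Donsker-Varadhan formula \cite{dv} and with density ratio estimation \cite{tsuboi}. The standard proof of that formula, given in \cite{mine} and \cite[Chapter 4]{pw}, identifies its gap as the divergence to a tilted distribution. In our notation,
\[
\KL(f_P\|f_\Phi)=\KL(f_P\|f)+\Lv(\Phi).
\]
One then evaluates $\Lv(\Phi^*)$ and checks that it is finite. Vanishing weights have been treated along this route before. Balsubramani \cite[Corollary 2.2]{bal} states the identity for distributions that give no mass to the zeros and discusses the other case separately. Romano \cite[Section 3]{romano} first conditions on the support of the weight. The use of extended-real logarithms is also standard \cite{pw}.

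The closest argument is that of Dymetman \cite[Proposition 1]{dymetman}, who cancels the base density before integrating, as we do. Take the statistic $(\log\Phi^*,\log\Phi)$ and the parameters $(1,0)$ and $(0,1)$ in his version for general measurable spaces, and average under $f_P$. This gives (\ref{eq:main}) whenever both classifiers are positive and have $f_P$-integrable logarithms.

Equation (\ref{eq:product}) is the chain rule for likelihood ratios that lies behind all these arguments. We have only arranged it so that the unnormalized weights $\Phi$ and $\Phi^*$ appear in denominators, with no quotient left to turn into a subtraction. The bound $\Phi^*\le1$ then justifies the integration in every case.

\section{Theoretical analysis\label{sec:analysis}}

In \cite{chen}, the minimizers of $\Lv$ are found by differentiating the loss in arbitrary directions. Since Theorem \ref{thm:main} covers classifiers that take the values $0$ and $1$, they can instead be read off from it. Let $\|\cdot\|$ denote the essential supremum under $f$, and call $\Phi$ \emph{normalized} if $\|\Phi\|=1$. The constraint $\max_x\Phi(x)=1$ of \cite{chen} must be read in this way, because the loss does not see null sets. In this section, classifiers that agree $f$-almost everywhere are identified.

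\begin{prop}[{\cite[Propositions 11 and 12]{chen}}]\label{prop:min}
A classifier minimizes $\Lv$ if and only if it is a positive multiple of $\Phi^*$. The unique normalized minimizer is $\Phi^*/\|\Phi^*\|$, which equals $\Phi^*$ under Assumption \ref{as:anchor}.
\end{prop}

The same proofs apply when the labeled data are selected with bias.

\begin{assumption}\label{as:bias}
The labeled data have a density $f_P'$ with $c_1f_P\le f_P'\le c_2f_P$, where $0<c_1\le c_2<\infty$. Moreover, $\|\Phi^*\|\ge1-\epsilon$ for some $\epsilon\in[0,1)$.
\end{assumption}

Let $\Lv'$ be the loss (\ref{eq:def}) with $f_P'$ in place of $f_P$. Let $\mathcal{R}(\Phi)$ be the error probability of the rule that predicts $+1$ exactly when $\Phi\ge1/2$.

\begin{thm}\label{thm:bias}
Under Assumption \ref{as:bias}, $\Lv'$ has a unique normalized minimizer $\Psi$. Every classifier $\Phi$ satisfies $\KL(f_P'\|f_\Phi)=\Lv'(\Phi)-\Lv'(\Psi)$, and
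\[
0\le\mathcal{R}(\Psi)-\mathcal{R}(\Phi^*)\le
\max\left\{\frac{c_2}{c_1}-1,\ 1-\frac{c_1(1-\epsilon)}{c_2}\right\}.
\]
\end{thm}

The risk bound is \cite[Theorem 8]{chen}, and once $\Psi$ is identified we follow the argument given there. These statements concern population losses. We do not treat the convergence of empirical minimizers, which is a separate result in \cite{chen}.

\section{Conclusion}

The variational principle for PU learning is the expected logarithm of the product formula (\ref{eq:product}). Keeping the result as a sum until the last step covers all classifiers at once, and the constant classifier supplies the finiteness needed to subtract.

\begin{thebibliography}{99}
\bibitem{elkan} C.~Elkan and K.~Noto, ``Learning classifiers from only positive and unlabeled data,'' in \emph{KDD}, 2008.
\bibitem{duplessis} M.~C.~du Plessis, G.~Niu, and M.~Sugiyama, ``Analysis of learning from positive and unlabeled data,'' in \emph{NeurIPS}, 2014.
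\bibitem{kiryo} R.~Kiryo, G.~Niu, M.~C.~du Plessis, and M.~Sugiyama, ``Positive-unlabeled learning with non-negative risk estimator,'' in \emph{NeurIPS}, 2017.
\bibitem{chen} H.~Chen, F.~Liu, Y.~Wang, L.~Zhao, and H.~Wu, ``A variational approach for learning from positive and unlabeled data,'' in \emph{NeurIPS}, 2020. arXiv:1906.00642.
\bibitem{mine} M.~I.~Belghazi, A.~Baratin, S.~Rajeswar, S.~Ozair, Y.~Bengio, A.~Courville, and R.~D.~Hjelm, ``Mutual information neural estimation,'' in \emph{ICML}, 2018. arXiv:1801.04062.
\bibitem{dymetman} M.~Dymetman, ``Exponential families from a single KL identity,'' arXiv:2604.28036, 2026.
\bibitem{dv} M.~D.~Donsker and S.~R.~S.~Varadhan, ``Asymptotic evaluation of certain Markov process expectations for large time, I,'' \emph{Comm. Pure Appl. Math.}, vol.~28, pp.~1--47, 1975.
\bibitem{tsuboi} Y.~Tsuboi, H.~Kashima, S.~Hido, S.~Bickel, and M.~Sugiyama, ``Direct density ratio estimation for large-scale covariate shift adaptation,'' \emph{Journal of Information Processing}, vol.~17, pp.~138--155, 2009.
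\bibitem{pw} Y.~Polyanskiy and Y.~Wu, \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.
\bibitem{bal} A.~Balsubramani, ``Information on trajectories: martingales and random times,'' arXiv:2608.20337, 2026.
\bibitem{romano} S.~Romano, ``The reweighting principle in statistical mechanics,'' arXiv:2607.03867, 2026.
\end{thebibliography}

\appendix
\part*{Supplementary Material}

\section{Analysis of VPU\label{app:analysis}}

\subsection{Proof of Theorem \ref{thm:main}}

Apply $\E_{f_P}[\log(\cdot)]$ to (\ref{eq:product}). The first factor on the right defines the divergence and the second is at least $\pi_P>0$, so the expectations add in $(-\infty,+\infty]$:
\[
\Lv(\Phi)=\KL(f_P\|f_\Phi)+\Lv(\Phi^*).
\]
For $\Phi\equiv1$ the left side is $0$, so $\Lv(\Phi^*)$ is finite and may be subtracted for every $\Phi$. \qed

\subsection{Analysis of the entropy term\label{app:example}}

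This example is used only for the comparison with \cite{chen}. Let $f(x)=1/(x\log^2x)$ on $[e,\infty)$, and let $\Phi^*$ equal $1$ on $[e,3]$ and $1/2$ elsewhere. Assumption \ref{as:anchor} holds, and all terms of (\ref{eq:main}) are finite for $\Phi\equiv1$. But $f_P\ge f/2$ and $\log f(x)\le-\log x$ on $[e,\infty)$, so
\[
\E_{f_P}[\log f]\le-\frac12\int_e^\infty\frac{\mathrm{d}x}{x\log x}=-\infty.
\]
The expansion in \cite{chen} then contains $\infty-\infty$. The defect is minor, and disappears once $f$ is cancelled before integrating.

\subsection{Proof of Proposition \ref{prop:min}}

Gibbs' inequality \cite[Chapter 2]{pw} states that $\KL(p\|q)\ge0$ for probability densities $p,q$, with equality exactly when $p=q$ almost everywhere. By Theorem \ref{thm:main}, $\Phi$ is therefore a minimizer if and only if $f_\Phi=f_{\Phi^*}$ almost everywhere. By (\ref{eq:def}), this says that $\Phi$ is a positive multiple of $\Phi^*$. Normalization fixes the multiple, and Assumption \ref{as:anchor} gives $\|\Phi^*\|=1$. \qed

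\subsection{Proof of Theorem \ref{thm:bias}}

Put $g=\pi_Pf_P'/f$ on $\{f>0\}$. There $c_1\Phi^*\le g\le c_2\Phi^*$, so $c_1(1-\epsilon)\le\|g\|\le c_2$. Let $\Psi$ be a classifier equal to $g/\|g\|$ $f$-almost everywhere. Since $f_P'$ vanishes where $f$ does, $f_\Psi=f_P'$ almost everywhere. By Remark \ref{rem:general}, the proofs of Theorem \ref{thm:main} and Proposition \ref{prop:min} give the stated identity and show that $\Psi$ is the unique normalized minimizer.

The bounds on $g$ and $\|g\|$ imply, $f$-almost everywhere,
\[
\frac{c_1(1-\epsilon)}{c_2}\,\Psi\le\Phi^*\le\frac{c_2}{c_1}\,\Psi.
\]
Given $x$, predicting $+1$ errs with probability $1-\Phi^*(x)$, and predicting $-1$ errs with probability $\Phi^*(x)$. The conditional excess error of $\Psi$ is thus $0$ where the two rules agree and $|2\Phi^*-1|$ where they differ. If $\Psi<1/2\le\Phi^*$, it is at most $c_2/c_1-1$. If $\Phi^*<1/2\le\Psi$, it is at most $1-c_1(1-\epsilon)/c_2$. Both bounds are nonnegative, so averaging under $f$ completes the proof. \qed

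\end{document}
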